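\documentclass[11pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\vech}{\operatorname{vech}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\tod}{\stackrel{\mathcal D}{\rightarrow}}

\begin{document}

\title{An elementary proof of the null asymptotics for covariance change tests in functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{0.8\textwidth}
\begin{center}\textbf{Abstract}\end{center}
Connectivity studies based on resting state fMRI presuppose that the covariance of the images is constant during a scan. Stoehr, Aston and Kirch test this by CUSUM statistics of estimated principal component scores and derive the null limits from two invariance principles for dependent data. We prove their theorem, under the same assumptions, from the central limit theorem for i.i.d.\ vectors and one second moment calculation. This calculation shows that the time series can be cut into independent blocks at a cost per block which does not depend on the block length. The proof requires no invariance principle, maximal inequality, tightness criterion or ergodic theorem.
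\end{minipage}
\end{center}

\noindent\textbf{Keywords:} Change point analysis, covariance change, functional time series, principal components, coupling

\section{Introduction}
In functional magnetic resonance imaging (fMRI), the covariance between the signals at different locations serves as a measure of connectivity in the brain. An estimate computed from a whole scan is only meaningful if this covariance stays the same over time. Stoehr, Aston and Kirch \cite{SAK} therefore regard a scan as a functional time series, project it on its leading empirical principal components, and apply the covariance CUSUM of Aue et al.\ \cite{Aue} to the scores. Their main result, Theorem 1 in \cite{SAK}, gives the null limits of the statistics for at most one change (AMOC) and for an epidemic change. The purpose of this paper is a short and self-contained proof of that result.

The proof in \cite{SAK} combines the multivariate invariance principle of \cite{Aue}, the Hilbert space invariance principle of \cite{BHR}, the $\sqrt n$-consistency of the empirical eigenfunctions and the ergodic theorem. It can be shortened by applying a single Hilbert space invariance principle, such as that of Jirak \cite{Jirak}, to the observations and their tensor squares. Sharipov and Wendler \cite{SW} treat fully functional covariance statistics in this way, under near epoch dependence and more than eight moments; see also \cite{ARS} for tests based on eigenvalues. For mean changes it is known that consistency of the estimated basis is then enough (cf.\ \cite{AK,Torg,KRW}). On this route, however, the main work lies in the quoted invariance principle. Its usual proof involves an $m$-dependent approximation, a maximal inequality for the error, a reduction to finite dimensions and a functional limit theorem for $m$-dependent sequences.

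We replace these steps by one estimate. If the series is restarted from an independent past at the beginning of each block, then the block sums become i.i.d., and the mean squared error over $k$ blocks is at most a constant times $k$, whatever the block length. No gaps between the blocks are needed. The same calculation controls the effect of estimating the mean and the eigenfunctions. As the statistics are integrals of quadratic forms, these mean square bounds suffice.

The underlying ideas have a long history. Approximation by independent blocks goes back to Bernstein and is a standard tool in strong approximation (cf.\ \cite{BP,BLW,BK}). Measuring dependence by conditional expectations of future sums is the approach of Gordin \cite{Gordin}. Partial sum processes were studied in $L^2[0,1]$ by Oliveira and Suquet \cite{Oli,OS}, and Tsukuda and Nishiyama \cite{TN} used this space for change point tests. Our contribution is to combine these ideas so that no limit theorem for dependent data is needed.

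Section \ref{testing} introduces the model and the statistics and states the theorem, and Section \ref{conclusions} concludes. The supplementary material contains the complete proof, as well as a short extension to max-type statistics.

\section{Testing for a covariance change in functional data}\label{testing}
We observe
$$X_t=\mu+Y_t,\qquad 1\le t\le n,$$
in $\mathcal L^2(\mathcal Z)$, where $\mathcal Z$ is compact, $\mu$ is deterministic and $\E Y_t=0$. We write $\|\cdot\|$ for Hilbert space norms, $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\nu_p(U)=(\E\|U\|^p)^{1/p}$. The tensor product $(a\otimes b)(u,s)=a(u)b(s)$ belongs to $\mathcal L^2(\mathcal Z\times\mathcal Z)$ and has norm $\|a\|\|b\|$.

\subsection{Change point model}
Under the AMOC alternative the covariance kernel $\E(Y_t\otimes Y_t)$ changes once, while under the epidemic alternative it changes and later returns to its initial value. We are concerned with the null hypothesis, under which it equals a fixed kernel $c$. Dependence is described as in H\"ormann and Kokoszka \cite[Definition 2.1]{HK}.

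\begin{definition}\label{def}
Let $\xi_t=g(\varepsilon_t,\varepsilon_{t-1},\ldots)$, where $(\varepsilon_t)_{t\in\mathbb Z}$ is i.i.d.\ and $g$ is a measurable map into a separable Hilbert space. Let $\varepsilon^{[0]},\varepsilon^{[1]},\ldots$ be copies of the sequence $\varepsilon$, independent of it and of each other. The series restarted at time $\tau\ge0$ is
$$\xi_t^{[\tau]}=g\big(\varepsilon_t,\ldots,\varepsilon_{\tau+1},\varepsilon^{[\tau]}_{\tau},\varepsilon^{[\tau]}_{\tau-1},\ldots\big),\qquad t>\tau.$$
We call $\{\xi_t\}$ $L^p_m$-approximable if $\nu_p(\xi_0)+\sum_{t\ge1}\nu_p\big(\xi_t-\xi_t^{[0]}\big)<\infty$.
\end{definition}

\begin{assumption}\label{ass}
The sequence $\{Y_t\}$ is centered and $L^4_m$-approximable.
\end{assumption}

\subsection{Dimension reduction}
Let $C$ and $\hat C_n$ be the integral operators with kernels $c$ and
$$\hat c_n=\frac1n\sum_{t=1}^n(X_t-\overline X_n)\otimes(X_t-\overline X_n),$$
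where a bar denotes the sample mean. Their eigenvalues in decreasing order are $\lambda_l$ and $\hat\lambda_l$, with orthonormal eigenfunctions $v_l$ and $\hat v_l$. We match the signs so that $\langle\hat v_l,v_l\rangle\ge0$; see Remark \ref{rem}. For fixed $d$, the true and the estimated score vectors are
$$\eta_t=\big(\langle Y_t,v_l\rangle\big)_{l\le d},\qquad \hat\eta_t=\big(\langle X_t-\overline X_n,\hat v_l\rangle\big)_{l\le d}.$$

\subsection{Test statistics and their properties}
Denote the CUSUM of a sequence $a_1,\ldots,a_n$ by
$$\Gamma_k[a]=\frac1{\sqrt n}\left(\sum_{t=1}^ka_t-\frac kn\sum_{t=1}^na_t\right),$$
and let $S_k$ be the CUSUM of $\vech[\hat\eta_t\hat\eta_t^T]$. Here $\vech$ lists the $\dd=d(d+1)/2$ entries on and below the diagonal. The statistics for the two alternatives are
$$\Omega_n=\frac1n\sum_{k=1}^nS_k^T\hat\Sigma_n^{-1}S_k,\qquad
\Omega_n^{ep}=\frac1{n^2}\sum_{1\le k_1<k_2\le n}(S_{k_2}-S_{k_1})^T\hat\Sigma_n^{-1}(S_{k_2}-S_{k_1}),$$
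where $\hat\Sigma_n$ estimates the long-run covariance
$$\Sigma=\sum_{t\in\mathbb Z}\Cov\big(\vech[\eta_0\eta_0^T],\vech[\eta_t\eta_t^T]\big).$$
As is implicit in \cite{SAK}, the matrix $\Sigma$ is taken to be invertible. The statistics may be defined arbitrarily when $\hat\Sigma_n$ is singular.

\paragraph*{Behavior under the null hypothesis}
The following is Theorem 1 in \cite{SAK}.

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds, that $\lambda_1>\ldots>\lambda_d>\lambda_{d+1}$ and that $\hat\Sigma_n\to\Sigma$ in probability. Then
$$\Omega_n\tod\sum_{l=1}^{\dd}\int_0^1B_l^2(x)\,dx,\qquad
\Omega_n^{ep}\tod\sum_{l=1}^{\dd}\int_0^1\int_0^y\big(B_l(y)-B_l(x)\big)^2dx\,dy,$$
with independent standard Brownian bridges $B_1,\ldots,B_{\dd}$.
\end{theorem}

\begin{remark}\label{rem}
a) In the arXiv version of \cite{SAK}, $\Omega_n^{ep}$ is printed with the factor $1/n$. The stated limit requires $1/n^2$, as used here.

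b) Other signs of the $\hat v_l$ turn $S_k$ into $GS_k$, where $G$ is diagonal with entries $\pm1$. A kernel or block estimator computed from the scores then turns into $G\hat\Sigma_nG$, so the statistics do not change. Consistency of $\hat\Sigma_n$ has to be understood with matched signs. Indeed, combining $GS_k$ for a fixed $G$ with $\Sigma$ itself gives a limit of $\Omega_n$ with mean $\operatorname{tr}(\Sigma^{-1}G\Sigma G)/6$. By the inequality of arithmetic and geometric means, this exceeds $\dd/6$ unless $G\Sigma G=\Sigma$.
\end{remark}

\section{Concluding remarks}\label{conclusions}
We have reduced the null asymptotics of the covariance change tests to the classical central limit theorem. Only second moments of $Y_t\otimes Y_t$ are used, which is exactly what Assumption \ref{ass} provides. The separation of the eigenvalues serves only to show $\|\hat v_l-v_l\|=o_P(1)$. Hence the proof applies to any data-driven orthonormal system that converges in probability to a deterministic one, however slowly, with $\Sigma$ formed from the limiting system. In particular, it covers the separable bases used for fMRI data in \cite{SAK} whenever they are consistent in this sense. The validity of the bootstrap procedures in \cite{SAK} is a separate question which is not addressed here.

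\appendix
\part*{Supplementary material}

\section{Max-type test statistics}
The supplement of \cite{SAK} also considers
$$\Lambda_n=\max_{1\le k\le n}S_k^T\hat\Sigma_n^{-1}S_k,\qquad
\Lambda_n^{ep}=\max_{1\le k_1<k_2\le n}(S_{k_2}-S_{k_1})^T\hat\Sigma_n^{-1}(S_{k_2}-S_{k_1}).$$
Our argument yields their limits once Doob's inequality and Donsker's theorem for i.i.d.\ vectors are added. Neither is used for Theorem \ref{main}.

\begin{theorem}\label{max}
Under the assumptions of Theorem \ref{main},
$$\Lambda_n\tod\sup_{0\le x\le1}\sum_{l=1}^{\dd}B_l^2(x),\qquad
\Lambda_n^{ep}\tod\sup_{0\le x<y\le1}\sum_{l=1}^{\dd}\big(B_l(y)-B_l(x)\big)^2.$$
\end{theorem}

\section{Proofs}
Besides the central limit theorem for i.i.d.\ vectors, Slutsky's lemma and the continuous mapping theorem, the proof of Theorem \ref{main} uses two textbook facts.
\begin{itemize}
\item[(F1)] In a separable metric space with metric $\rho$, let $V_{n,K}\tod V^{(K)}$ as $n\to\infty$ for each $K$, and let $V^{(K)}\tod V$ as $K\to\infty$. If $\lim_K\limsup_nP(\rho(V_n,V_{n,K})>\delta)=0$ for all $\delta>0$, then $V_n\tod V$ \cite[Theorem 3.2]{Bill}.
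\item[(F2)] The $l$-th largest eigenvalues of two compact positive semidefinite operators differ by at most the operator norm of their difference (Weyl's inequality, \cite[Lemma 4.2]{Bosq}).
\end{itemize}
In both lemmas below, $\{\xi_t\}$ is centered and $L^2_m$-approximable, and
$$T_k=\sum_{t=1}^k\xi_t,\qquad A=\nu_2(\xi_0)+\sum_{t\ge1}\nu_2\big(\xi_t-\xi_t^{[0]}\big).$$

\begin{lemma}\label{blocks}
\leavevmode
\begin{itemize}
\item[a)] $\E\|T_k\|^2\le3A^2k$ for all $k\ge0$.
\item[b)] For every block length $K\ge1$ there are i.i.d.\ copies $\tilde T_1,\tilde T_2,\ldots$ of $T_K$ such that
$$\E\big\|T_{kK}-(\tilde T_1+\cdots+\tilde T_k)\big\|^2\le3A^2k\qquad\text{for all }k\ge0.$$
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $U_1,\ldots,U_k$ are adapted to a filtration $(\mathcal G_i)$ and satisfy
\begin{equation}\label{cond}
\nu_2(U_i)\le A,\qquad\nu_2\big(\E[U_{i+1}+\cdots+U_k\mid\mathcal G_i]\big)\le A,\qquad 1\le i\le k.
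\end{equation}
Expanding the square and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{square}
\E\Big\|\sum_{i=1}^kU_i\Big\|^2=\sum_{i=1}^k\E\big\langle U_i,\;U_i+2\E[U_{i+1}+\cdots+U_k\mid\mathcal G_i]\big\rangle\le3A^2k.
\end{equation}
We show that both assertions are of this form. Let $\mathcal F_\tau$ be generated by $(\varepsilon_t)_{t\le\tau}$ and the sequences $\varepsilon^{[0]},\ldots,\varepsilon^{[\tau-1]}$. The restarted series $(\xi_t^{[\tau]})_{t>\tau}$ is independent of $\mathcal F_\tau$, has the law of $(\xi_t)_{t>0}$, and satisfies $\sum_{t>\tau}\nu_2(\xi_t-\xi_t^{[\tau]})\le A$. Hence, for $j\ge\tau$,
\begin{equation}\label{future}
\nu_2\big(\E[T_j-T_\tau\mid\mathcal F_\tau]\big)=\nu_2\Big(\E\Big[\sum_{t=\tau+1}^j\big(\xi_t-\xi_t^{[\tau]}\big)\Bigm|\mathcal F_\tau\Big]\Big)\le A.
\end{equation}
Thus \eqref{cond} holds for $U_i=\xi_i$ and $\mathcal G_i=\mathcal F_i$, which proves a). For b), put
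$$\tilde T_i=\sum_{t=(i-1)K+1}^{iK}\xi_t^{[(i-1)K]},\qquad U_i=T_{iK}-T_{(i-1)K}-\tilde T_i,\qquad\mathcal G_i=\mathcal F_{iK}.$$
Each $\tilde T_i$ is distributed as $T_K$, is $\mathcal G_i$-measurable and is independent of $\mathcal G_{i-1}$, so the $\tilde T_i$ are i.i.d. As $U_i$ is a sum of errors from a single restart, $\nu_2(U_i)\le A$. Finally, $\E[\tilde T_j\mid\mathcal G_i]=0$ for $j>i$, so
$$\E[U_{i+1}+\cdots+U_k\mid\mathcal G_i]=\E[T_{kK}-T_{iK}\mid\mathcal F_{iK}],$$
and \eqref{cond} follows from \eqref{future}.
\end{proof}

Let $\LL$ be the separable Hilbert space of functions $h:[0,1]\to\mathbb R^{\dd}$ with squared norm $\int_0^1|h(x)|^2dx+|h(1)|^2$, i.e.\ the $L^2$-space for Lebesgue measure plus a unit mass at $1$. Let $W$ be a standard Brownian motion in $\mathbb R^{\dd}$ and $B(x)=W(x)-xW(1)$.

\begin{lemma}\label{clt}
If $\xi_t$ takes values in $\mathbb R^{\dd}$, then $\Sigma_\xi=\sum_{t\in\mathbb Z}\Cov(\xi_0,\xi_t)$ converges absolutely, and $V_n(x)=n^{-1/2}T_{\lceil nx\rceil}$ satisfies $V_n\tod\Sigma_\xi^{1/2}W$ in $\LL$.
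\end{lemma}

\begin{proof}
For $t\ge1$ we have $|\Cov(\xi_0,\xi_t)|=|\Cov(\xi_0,\xi_t-\xi_t^{[0]})|\le A\,\nu_2(\xi_t-\xi_t^{[0]})$, which is summable. Therefore
$$\Sigma_K:=\frac1K\Cov(T_K)=\sum_{|t|<K}\Big(1-\frac{|t|}K\Big)\Cov(\xi_0,\xi_t)\to\Sigma_\xi\qquad(K\to\infty).$$
Fix $K$, let $r=\lfloor n/K^2\rfloor$, and collect the blocks of Lemma \ref{blocks} b) into $K$ groups of $r$:
$$V_{n,K}(x)=\frac1{\sqrt n}\sum_{i=1}^{r\lceil Kx\rceil}\tilde T_i.$$
This step function has $K$ independent jumps at fixed positions. By the central limit theorem, each of them converges in distribution to $N(0,\Sigma_K/K)$ as $n\to\infty$. Hence $V_{n,K}\tod\Sigma_K^{1/2}W(\lceil K\,\cdot\,\rceil/K)$ in $\LL$. As $K\to\infty$, these limits tend to $\Sigma_\xi^{1/2}W$ uniformly, since $W$ has continuous paths.

It remains to compare $V_n$ with $V_{n,K}$. Let $n\ge2K^3$, $x\in[0,1]$ and $k=r\lceil Kx\rceil$. Then $k\le n/K$ and $nx-K^2\le kK\le nx+n/K$, so that $|\lceil nx\rceil-kK|\le n/K$. By stationarity and the two parts of Lemma \ref{blocks},
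$$\sqrt n\,\nu_2\big(V_n(x)-V_{n,K}(x)\big)\le\nu_2\big(T_{\lceil nx\rceil}-T_{kK}\big)+\nu_2\Big(T_{kK}-\sum_{i=1}^k\tilde T_i\Big)\le2A\sqrt{3n/K}.$$
Thus $\E\|V_n-V_{n,K}\|_{\LL}^2\le24A^2/K$, and (F1) yields the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $Z_t=Y_t\otimes Y_t-c$ and $q_t=\vech[\eta_t\eta_t^T]-\E\vech[\eta_t\eta_t^T]$. The entries of $q_t$ are $\langle Z_t,v_i\otimes v_j\rangle$, $j\le i\le d$. From
\begin{equation}\label{tensor}
\|a\otimes b-a'\otimes b'\|\le\|a-a'\|\|b\|+\|a'\|\|b-b'\|
\end{equation}
and the Cauchy--Schwarz inequality we get $\nu_2(Z_t-Z_t^{[0]})\le2\nu_4(Y_0)\,\nu_4(Y_t-Y_t^{[0]})$. So $\{Y_t\}$, $\{Z_t\}$ and $\{q_t\}$ are all centered and $L^2_m$-approximable. By Lemma \ref{blocks} a),
\begin{equation}\label{bounds}
\|\overline Y_n\|+\|\overline Z_n\|=o_P(1),\qquad\sup_n\max_{k\le n}\E\big(\|\Gamma_k[Y]\|^2+\|\Gamma_k[Z]\|^2\big)<\infty.
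\end{equation}

\emph{The eigenfunctions.} We recall the standard perturbation argument (cf.\ \cite[Lemma 4.3]{Bosq}). By \eqref{bounds}, $\Delta=\|\hat c_n-c\|=\|\overline Z_n-\overline Y_n\otimes\overline Y_n\|=o_P(1)$. Let $\gamma=\min_{l\le d}(\lambda_l-\lambda_{l+1})>0$. For $l\le d$, expansion of $\hat v_l$ in an eigenbasis of $C$ and (F2) give
$$\gamma^2\big(1-\langle\hat v_l,v_l\rangle^2\big)\le\|(C-\lambda_l)\hat v_l\|^2=\|(C-\hat C_n)\hat v_l+(\hat\lambda_l-\lambda_l)\hat v_l\|^2\le4\Delta^2.$$
As $\langle\hat v_l,v_l\rangle\ge0$, it follows that $e_n:=\max_{l\le d}\|\hat v_l-v_l\|=o_P(1)$.

\emph{The scores.} The map $\Gamma_k$ is linear and vanishes on sequences that are constant in $t$. Since $\hat\eta_{t,i}\hat\eta_{t,j}=\langle(Y_t-\overline Y_n)\otimes(Y_t-\overline Y_n),\hat v_i\otimes\hat v_j\rangle$, the entry $(i,j)$ of $S_k$ equals
$$\big\langle\Gamma_k[Z]-\Gamma_k[Y]\otimes\overline Y_n-\overline Y_n\otimes\Gamma_k[Y],\ \hat v_i\otimes\hat v_j\big\rangle.$$
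The same entry of $\Gamma_k[q]$ is $\langle\Gamma_k[Z],v_i\otimes v_j\rangle$. With \eqref{tensor} we obtain
\begin{equation}\label{compare}
|S_k-\Gamma_k[q]|\le2\sqrt{\dd}\,\big(e_n\|\Gamma_k[Z]\|+\|\overline Y_n\|\,\|\Gamma_k[Y]\|\big).
\end{equation}
As $S_n=\Gamma_n[q]=0$, Markov's inequality and \eqref{bounds} now give
\begin{equation}\label{close}
\big\|S_{\lceil n\cdot\rceil}-\Gamma_{\lceil n\cdot\rceil}[q]\big\|_{\LL}^2=\frac1n\sum_{k=1}^n|S_k-\Gamma_k[q]|^2\le\big(e_n^2+\|\overline Y_n\|^2\big)\,O_P(1)=o_P(1).
\end{equation}

\emph{The limit.} Apply Lemma \ref{clt} to $\xi_t=q_t$, for which $\Sigma_\xi=\Sigma$. The vector $\Gamma_{\lceil nx\rceil}[q]$ differs from $V_n(x)-xV_n(1)$ by at most $|V_n(1)|/n$. Together with \eqref{close} and Slutsky's lemma this shows
$$\big(\hat\Sigma_n^{-1},S_{\lceil n\cdot\rceil}\big)\tod\big(\Sigma^{-1},\Sigma^{1/2}B\big)\qquad\text{in }\mathbb R^{\dd\times\dd}\times\LL.$$
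Consider the continuous maps which send $(M,h)$ to
$$\int_0^1h(x)^TMh(x)\,dx\qquad\text{and}\qquad\int_0^1\int_0^y\big(h(y)-h(x)\big)^TM\big(h(y)-h(x)\big)\,dx\,dy.$$
Their values at $(\hat\Sigma_n^{-1},S_{\lceil n\cdot\rceil})$ are exactly $\Omega_n$ and $\Omega_n^{ep}$, and their values at $(\Sigma^{-1},\Sigma^{1/2}B)$ are the asserted limits.
\end{proof}

\paragraph*{Max-type statistics}
We use Doob's inequality, $\nu_2(\max_{j\le k}N_j)\le2\nu_2(N_k)$ for a nonnegative submartingale $(N_j)$. We also use Donsker's theorem: for centered i.i.d.\ vectors $\zeta_i$ with covariance $R$, the process $u^{-1/2}\sum_{i\le ux}\zeta_i$ converges in distribution to $R^{1/2}W$ in the Skorokhod space $D^{\dd}[0,1]$ as $u\to\infty$.

\begin{proof}[Proof of Theorem \ref{max}]
Under \eqref{cond}, write
$$U_1+\cdots+U_j=\E[U_1+\cdots+U_k\mid\mathcal G_j]-\E[U_{j+1}+\cdots+U_k\mid\mathcal G_j].$$
Apply Doob's inequality and \eqref{square} to the norm of the first term. For the second term, bound the maximum of the squared norms by their sum. This gives
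\begin{equation}\label{maximal}
\nu_2\Big(\max_{j\le k}\|U_1+\cdots+U_j\|\Big)\le2A\sqrt{3k}+A\sqrt k\le5A\sqrt k.
\end{equation}
In particular, $\max_k\|\Gamma_k[Y]\|$ and $\max_k\|\Gamma_k[Z]\|$ are $O_P(1)$, so $\max_k|S_k-\Gamma_k[q]|=o_P(1)$ by \eqref{compare}.

Now take $\xi_t=q_t$, with $\tilde T_i$ and $U_i$ as in the proof of Lemma \ref{blocks} b). For fixed $K$,
$$\frac1{\sqrt n}\sup_{0\le x\le1}\Big|T_{\lfloor nx\rfloor}-\sum_{i\le nx/K}\tilde T_i\Big|\le\frac1{\sqrt n}\max_{j\le n/K}|U_1+\cdots+U_j|+\frac K{\sqrt n}\max_{t\le n}|q_t|.$$
The first term on the right has second moment at most $25A^2/K$ by \eqref{maximal}. The second is $o_P(1)$, because $\E|q_0|^2<\infty$ implies $nP(|q_0|>\delta\sqrt n)\to0$ for all $\delta>0$. By Donsker's theorem, $n^{-1/2}\sum_{i\le nx/K}\tilde T_i$ converges in distribution to $\Sigma_K^{1/2}W$. As $\Sigma_K\to\Sigma$, (F1) yields $n^{-1/2}T_{\lfloor n\cdot\rfloor}\tod\Sigma^{1/2}W$, and hence $S_{\lfloor n\cdot\rfloor}\tod\Sigma^{1/2}B$, in $D^{\dd}[0,1]$. Slutsky's lemma and the continuous mapping theorem complete the proof.
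\end{proof}

\end{document}
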